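# What Clamping Guarantees: The Worst-Case Bandlimit of Three-Layer Sinusoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Clamping the hidden weights of a sinusoidal network has been proposed as a way to limit its spectrum. The known justification bounds each neuron separately, and it loses force when the unconstrained output layer makes neurons cancel. We analyze this cancellation for three-layer networks with $n$ hidden neurons, integer input frequencies of size at most $b$, and hidden rows of $1$-norm at most $R$. For every choice of output weights, the spectrum decays exponentially beyond $O(bR+n^{5/2}b^2\log(2nb))$. On a grid of that resolution, fitting the values of a bandlimited signal also controls the error in its gradient.

The quadratic dependence on $b$ is necessary. Once $n$ and $b$ exceed a constant times $\log^6(2nb)$, there are networks with $R\le 1/b$ that have almost all their energy above a frequency of order $nb^2/\log^6(2nb)$. These networks require exponentially large output weights. The optimal exponent of $n$ remains between $1$ and $5/2$. Finally, a polynomial bound with one more layer, or for real frequencies on an interval, would imply that the permanent has no polynomial-size constant-free circuits.

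## 1. Introduction

Sinusoidal multilayer perceptrons (MLPs) are a standard choice of implicit neural representation (INR) [1]. An INR is trained on pixels and then evaluated, and often differentiated, between them. It must therefore have enough **capacity** to fit the pixels, and a **bandlimit** that prevents it from oscillating between them.

Novello, Aldana, Araujo and Velho [2] address both requirements with TUNER. They freeze integer input frequencies in a band $[-b,b]^d$ and clamp the hidden weights during training. Their amplitude-phase expansion shows that each clamped neuron has rapidly decaying harmonics. Their experiments suggest that the network then occupies a band of about $3b$, and show that it reconstructs gradients on which it was never trained.

The output layer, however, is not clamped. It can cancel the leading harmonics of several neurons and amplify what remains. An estimate obtained by summing over neurons is proportional to the output weights, which can be arbitrarily large compared with the output itself. This leaves a basic question: *does clamping limit the band of the network, and if so, to what?*

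We show that it does, and that the worst-case band is quadratic in $b$, up to logarithms and powers of the width. Parameter counting would predict linear growth, since a one-dimensional network has $O(nb)$ effective parameters with which to cancel harmonics. We construct networks that cancel almost $nb^2$ of them. Our contributions are:

- We prove a polynomial bandlimit and a Bernstein inequality for three-layer networks with integer input frequencies and bounded hidden weights (Thrm 1). Nothing is assumed about the output weights or the separation of the neurons. Gradient reconstruction on sufficiently fine grids follows (Thrm 2).
- We construct tightly clamped networks with a nearly quadratic bandwidth, using only polylogarithmic width (Thrm 3). For such widths, this determines the trade-off between bandwidth and output weights up to logarithmic factors (Cor 1).
- We show that extending the polynomial Bernstein inequality to four layers, or to real frequencies on an interval, would prove a major arithmetic circuit lower bound (Thrm 4).

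## 2. Related works

**Spectra of INRs.** Fourier features [3] and SIREN [1] introduce high frequencies through the first layer, while BACON [4] obtains an exact bandlimit from a multiplicative architecture. The harmonics created by composing sine layers are described in [2, 5, 6] and used for initialization in [7]. Attali [8] derives approximation limits for analytic activations under coefficient constraints. Yarotsky [9] allows unbounded weights and classifies the limits of sums of sinusoids with a fixed number of terms. We need bounds that are uniform in the output weights and explicit in the width.

**Exponential sums.** For linear phases, inequalities independent of the coefficients go back to Turán; see Nazarov [10]. The closest work for nonlinear phases is that of Voorhoeve and van der Poorten [11], who use Wronskians to count the real zeros of sums of exponentials of polynomials. Koiran, Portier and Tavenas [12] develop that method further. Our upper bound rests on the same classical factorization, which we integrate along a suitable complex segment to bound growth. Our lower bound uses a window in the style of Ingham [13] and an auxiliary-function argument of the kind used for transcendence measures [14]. We know of no earlier example in which neurons with bounded weights produce this quadratic bandwidth.

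**Circuit lower bounds.** Koiran [15] showed that root bounds for sums of products of sparse polynomials imply lower bounds for the permanent. Hrubeš [16] related such bounds to root multiplicities. Thrm 4 adapts their reasoning to bandlimits.

## 3. Sinusoidal MLPs as bandlimited signals

We consider the three-layer model of [2], with period $2\pi$:

$$
f(\mathbf x)=C_0+\sum_{i=1}^n C_i\sin\Big(\sum_{j=1}^m W_{ij}\sin(\omega_j\cdot\mathbf x+\varphi_j)+\beta_i\Big).\tag{1}
$$

The input frequencies $\omega_j\in\mathbb Z^d$ satisfy $|\omega_j|_\infty\le b$, for an integer $b\ge1$, and may repeat. All other parameters are real. Norms and Fourier coefficients $\hat f(\mathbf k)$ are taken on the torus with normalized measure. For $f\ne0$, set

$$
R=\max_i\sum_j|W_{ij}|,\qquad P=\log\frac{\sum_{i=0}^n|C_i|}{\|f\|_\infty},\qquad \lambda=\log_2(2nb).
$$

If column $j$ is clamped to $[-c_j,c_j]$, then $R\le\sum_jc_j$, which is the regularizer used in [2]. We call $P\ge0$ the *cancellation* of the network. Clamping places no limit on it.

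**Theorem 1.** *There is an absolute constant $K\ge1$ such that, with*

$$
B=Kb\,\big(\lambda+R+\min\{P,\;n^{5/2}b\lambda\}\big),\tag{2}
$$

*every nonzero network (1) satisfies, for all $\mathbf k\in\mathbb Z^d$ and $1\le j\le d$,*

$$
|\hat f(\mathbf k)|\le e^{(B-|\mathbf k|_\infty)/b}\,\|f\|_\infty,\qquad \|\partial_jf\|_\infty\le eB\,\|f\|_\infty .
$$

The proofs of all theorems are in the Supp. Mat. The branch $P$ of the minimum is what a neuron-by-neuron estimate gives. The content of the theorem is the other branch: the effect of cancellation saturates. Whatever the output weights are,

$$
B=O\big(bR+n^{5/2}b^2\lambda\big).
$$

The bound does not depend on $d$, and depends on $m$ only through $R$. It holds at every iterate of any optimizer that clamps $W$ and keeps the input frequencies fixed. The term $bR$ is necessary, as $\sin(R\sin bx)$ shows.

Thrm 1 also limits capacity. If $f$ approximates $\cos kx$ uniformly within $1/4$, then $|\hat f(k)|\ge\|f\|_\infty/5$, so $k\le B+b\log5$. For $R\le1$ this forces $n^{5/2}\lambda=\Omega(k/b^2)$, even with unrestricted output weights.

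## 4. Sampling and frequency bounding

We now ask how many pixels are needed to control a clamped network. Let $X_M$ be the grid $\frac{2\pi}{M}\mathbb Z^d$ on the torus, with $M$ pixels per axis.

### 4.1. Gradient reconstruction from pixels

**Theorem 2.** *There is a constant $K_d$, depending only on $d$, with the following property. Let $f$ and $B$ be as in Thrm 1, and let $M\ge K_dB$. Let $u$ be a trigonometric polynomial with frequencies $|\mathbf k|_\infty<M/2$, and let $\varepsilon$ be the root mean square of $f-u$ on $X_M$. Then*

$$
\|f-u\|_2+\frac1M\|\nabla f-\nabla u\|_2\le K_d\big(\varepsilon+e^{-M/(8b)}\|u\|_2\big).
$$

At this resolution, a small training error implies a small gradient error. Neither gradient supervision nor a penalty on the last layer is required.

### 4.2. Aliasing under tight clamping

The next result shows that the factor $b^2$ in this resolution cannot be avoided.

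**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $n,b,M$ be integers such that*

$$
\min\{n,b\}\ge K\lambda^6,\qquad b\le M\le \frac{nb^2}{K\lambda^6}.
$$

*Then there is a network (1) with $d=1$, $m=2b$, $R\le1/b$ and $P\le K\lambda^4M/b$ such that $\|f\|_\infty=1$ and*

$$
\max_{x\in X_M}|f(x)|\le e^{-\lambda^4M/b},\qquad \max_{|k|\le M}|\hat f(k)|\le e^{-\lambda^4M/b}.
$$

This network fits the zero image almost perfectly and reaches magnitude $1$ between two pixels. In particular, $\|f'\|_\infty\ge M/(2\pi)$. The derivative bound in Thrm 1 gives $\|f\|_2\ge e^{-O(\lambda)}$, so almost all of its energy lies above $M$. Taking $n$ polylogarithmic in $b$ rules out every bandlimit of the form $O(n^ab^{2-\delta})$ with fixed $a$ and $\delta>0$.

The construction uses neurons that are nonlinear only in a short window. Away from the window they continue analytically, with moderate size, into a wide region. A few linear conditions therefore make their sum negligible there. The remaining degrees of freedom, of order $nb$, are confined to a window of length about $1/b$, where they produce frequencies of about $nb^2$.

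**Corollary 1.** *For $P_0\in[1,\infty]$, let $\mathcal B$ be the supremum of $\|f'\|_\infty/\|f\|_\infty$ over nonzero networks (1) with $d=1$, $R\le1$ and $P\le P_0$. There is an absolute constant $K'$ such that, if $\min\{n,b\}\ge K'\lambda^6$, then*

$$
\frac{b\,\min\{P_0,\;nb\}}{K'\lambda^6}\;\le\;\mathcal B\;\le\;K'\lambda\,b\,\min\{P_0,\;n^{5/2}b\}.
$$

*Proof.* The upper bound follows from Thrm 1. For the lower bound, take $M=\lfloor b\min\{P_0,nb\}/(K\lambda^6)\rfloor$ in Thrm 3. If this $M$ is less than $b$, use $\sin(\sin bx)$ instead. ∎

The two sides agree up to powers of $\lambda$ whenever $P_0\le nb$. When $n$ is polylogarithmic in $b$, they agree in this sense for every $P_0$. In that case each additional bit in the output weights widens the worst-case band by roughly $b$, until the band saturates near $b^2$.

### 4.3. Deeper networks and real frequencies

Deeper networks are left as future work in [2]. Extending Thrm 1 to them meets an obstacle from complexity theory. An arithmetic circuit is *constant-free* if it uses only $+,-,\times$, the variables and the constant $1$.

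**Theorem 4.** *Suppose that for some constant $a$ and all $n\ge2$, the inequality $\|f'\|_\infty\le n^a\|f\|_\infty$ holds in one of the following classes, with arbitrary biases and output weights:*

1. *four-layer sinusoidal MLPs with the single input neuron $\sin x$, followed by two hidden layers of width at most $n$ whose rows have $1$-norm at most $1$;*
2. *networks (1) with $d=1$, $m\le n$, $R\le1$ and real frequencies $\omega_j\in[-1,1]$, both norms being taken over $[-1,1]$.*

*Then the permanent has no constant-free arithmetic circuits of polynomial size.*

To our knowledge, this conclusion is open.

## 5. Conclusions and limitations

For three-layer networks with integer input frequencies, clamping alone guarantees a polynomial bandlimit. Among bounds polynomial in the width, the optimal exponent of the input band is two.

We have not determined the exponent of the width, which lies between $1$ and $5/2$. Thrm 3 also leaves open the case of constant width. Our results concern the worst case, and the constants are far too large for practical image sizes. The quadratic examples need exponentially large output weights, as (2) shows they must, and we do not claim that training finds them. They are thus consistent with the experiments of [2]. They show that a guarantee linear in $b$ and polynomial in $n$ needs more than the clamp. By (2), a polynomial bound on the output weights relative to the output suffices, up to logarithms.

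---

# Supplementary Material

## A. Theoretical analysis

Implied constants are absolute unless marked otherwise, and $\mathrm i$ is the imaginary unit. For a $2\pi$-periodic entire function $F$, put $H_F(t)=\sup_{|\operatorname{Im}z|\le t}|F(z)|$. The three-lines theorem gives

$$
H_F(s)\le H_F(0)^{1-s/t}H_F(t)^{s/t},\qquad 0\le s\le t.\tag{3}
$$

We also use the classical bound $H_A(t)\le e^{Dt}H_A(0)$ for trigonometric polynomials $A$ of degree at most $D$.

### A.1. Proofs of Theorems 1 and 2

**Lemma 1.** *Let $g_1,\dots,g_N$ be complex trigonometric polynomials of degree at most $b$ with $|g_k'(z)|\le bRe^{b|\operatorname{Im}z|}$. Every linear combination $F$ of $e^{g_1},\dots,e^{g_N}$ satisfies*

$$
H_F(1/b)\le\exp\Big(O\big(R+N^{5/2}b\log(2Nb)\big)\Big)H_F(0).
$$

*Proof.* We may assume that $F\neq0$. Since the bound increases with $N$, we may also assume that the exponentials are linearly independent. Put $D=bN^2$.

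**Step 1: a triangular system.** Let $V_k$ be the Wronskian of $e^{g_1},\dots,e^{g_k}$, with $V_0=1$. It is not identically zero, since these functions are analytic and independent. The $j$th derivative of $e^{g_k}$ is $e^{g_k}$ times a trigonometric polynomial of degree at most $jb$. Hence

$$
V_k=Q_k\,e^{g_1+\dots+g_k},
$$

where $Q_k$ is a nonzero trigonometric polynomial of degree at most $D$.

Define $L_k\phi=\operatorname{Wr}(e^{g_1},\dots,e^{g_k},\phi)/V_k$. This is the unique monic differential operator of order $k$ with meromorphic coefficients that annihilates the first $k$ exponentials. Since $L_{k-1}e^{g_k}=V_k/V_{k-1}$, uniqueness gives Frobenius' factorization

$$
L_k=(\partial-u_k)L_{k-1},\qquad u_k=g_k'+\frac{Q_k'}{Q_k}-\frac{Q_{k-1}'}{Q_{k-1}}.
$$

The functions $F_k=L_kF$ therefore satisfy

$$
F_0=F,\qquad F_{k-1}'=u_kF_{k-1}+F_k,\qquad F_N=0.\tag{4}
$$

Nearly dependent exponentials make the $Q_k$ small, but (4) involves only their logarithmic derivatives.

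Work on the cylinder $\mathbb C/2\pi\mathbb Z$. Let $Z_k$ be the multiset of zeros of $Q_k$, and let $Z$ be the combined multiset. Then $|Z_k|\le2D$ and $|Z|\le2ND$. Factoring $Q_k$ as a Laurent polynomial in $e^{\mathrm iz}$ gives

$$
\frac{Q_k'(z)}{Q_k(z)}=\mathrm i\gamma_k+\frac12\sum_{\zeta\in Z_k}\cot\frac{z-\zeta}2,\qquad|\gamma_k|\le D.
$$

For $|\operatorname{Im}z|\le2/b$, it follows that

$$
|u_k(z)|=O\big(bR+D+U(z)\big),\qquad U(z)=\max_k\sum_{\zeta\in Z_k}\frac1{\operatorname{dist}(z,\zeta)}.\tag{5}
$$

**Step 2: a good segment.** Let $E$ be a subset of the cylinder with area at most $a^2$. Treating the zeros within distance $\rho$ of $z$ separately from the others gives

$$
\int_EU\le\frac{2Da^2}{\rho}+2\pi\rho\,|Z|\le15\sqrt N\,Da,\qquad\text{for }\rho=a/\sqrt N.\tag{6}
$$

Put $\eta=1/(20bND)$, so that $2\eta|Z|\le1/(5b)$. We can then choose $t\in[1/b,2/b]$ such that both lines $\operatorname{Im}z=\pm t$ are at distance at least $\eta$ from $Z$. By the maximum principle, one of them contains a point $z_*$ with $|F(z_*)|=H_F(t)$.

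For $\tau\in[0,1]$, let $\Gamma_\tau$ be the segment from $z_*$ to $x_\tau=\operatorname{Re}z_*+\tau/b$. Its length is at most $3/b$. Parametrize the union of these segments by $z=z_*+s(x_\tau-z_*)$, with $s\in[0,1]$. The Jacobian is $st/b\ge s/b^2$.

The part with $2^{-j-1}\le s\le2^{-j}$ has area at most $(2^{-j}/b)^2$. By (6), it contributes at most $30b\sqrt ND$ to $\iint U\,ds\,d\tau$. On the part with $s\le b\eta/6$ we have $|z-z_*|\le\eta/2$, hence $U\le4D/\eta$, and the contribution is at most $bD$. The rest is covered by $O(\log(2ND))$ dyadic parts. Thus the mean over $\tau$ of $\int_{\Gamma_\tau}U\,|dz|$ is

$$
O\big(\sqrt ND\log(2ND)\big).\tag{7}
$$

For at least half of the values of $\tau$, the integral is at most twice its mean. For at most a fifth of them, $x_\tau$ is within distance $\eta$ of $Z$. Fix $\tau$ such that the integral obeys (7) and $\operatorname{dist}(x_\tau,Z)\ge\eta$. Since the integral is finite, $\Gamma_\tau$ avoids $Z$.

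**Step 3: integration.** Let $\Phi(z)=\max_{0\le k<N}b^{-k}|F_k(z)|$ and $\Lambda=R+\sqrt ND\log(2ND)$. Grönwall's inequality, together with (4), (5) and (7), yields

$$
H_F(t)\le\Phi(z_*)\le\Phi(x_\tau)\exp\int_{\Gamma_\tau}\big(b+\max_k|u_k|\big)|dz|\le e^{O(\Lambda)}\Phi(x_\tau).
$$

On the disc of radius $\eta/2$ about $x_\tau$, we have $|u_k|=O(bR+D/\eta)$. Apply (4) and Cauchy's estimate on concentric discs whose radii decrease by $\eta/(2N)$ at each step. This gives

$$
\Phi(x_\tau)\le\big[O(R+ND^2)\big]^NH_F(\eta/2)\le e^{O(\Lambda)}H_F(t/2),
$$

where we used $N\log(1+R)\le N\log N+R$. By (3), we obtain $H_F(t)\le e^{O(\Lambda)}\sqrt{H_F(0)H_F(t)}$. Hence $H_F(1/b)\le H_F(t)\le e^{O(\Lambda)}H_F(0)$. ∎

*Proof of Theorem 1.* On a line parallel to the $j$th axis, $f$ is a combination of $2n+1$ exponentials that satisfy the hypotheses of Lemma 1. Separately, at height $|y|\le1/b$ the argument of each hidden neuron has imaginary part at most $R\sinh1\le2R$. Thus $|f|\le e^{P+2R}\|f\|_\infty$ there. Taking the better of the two bounds,

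$$
|f(\mathbf x+\mathrm iy\mathbf e_j)|\le e^{B/b}\|f\|_\infty,\qquad|y|\le1/b.
$$

Shifting the $j$th integration in $\hat f(\mathbf k)$ by $\pm\mathrm i/b$ gives the factor $e^{-|k_j|/b}$, which proves the first claim. By (3), $|f(\mathbf x+\mathrm iy\mathbf e_j)|\le e^{B|y|}\|f\|_\infty$ for $|y|\le 1/b$. Cauchy's estimate with radius $1/B$ proves the second claim. ∎

*Proof of Theorem 2.* Write $f=v+w$, where $v$ contains the frequencies $|\mathbf k|_\infty<M/2$. By Thrm 1,

$$
\frac{\|w\|_\infty+\|\nabla w\|_\infty}{\|f\|_\infty}\le e^{B/b-3M/(8b)}\sum_{\mathbf k}(1+|\mathbf k|)e^{-|\mathbf k|_\infty/(4b)}.
$$

The sum is $O_d(b^{d+1})$, and $B\ge b\log_2(2b)$. For $K_d$ large, the right side is therefore at most $e^{-M/(4b)}$, and also $4M^{d/2}\le e^{M/(8b)}$.

The discrete Parseval identity gives $\|v-u\|_2\le\varepsilon+\|w\|_\infty$. Since $\|v\|_\infty\le M^{d/2}\|v\|_2$,

$$
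\|f\|_\infty\le M^{d/2}(\|u\|_2+\varepsilon)+2M^{d/2}\|w\|_\infty.
$$

The last term is at most $\|f\|_\infty/2$. Absorbing it, we get

$$
\|w\|_\infty+\|\nabla w\|_\infty\le e^{-M/(8b)}(\|u\|_2+\varepsilon).
$$

Together with $\|\nabla(v-u)\|_2\le\frac12\sqrt d\,M\|v-u\|_2$, this proves the theorem. ∎

### A.2. Proof of Theorem 3

The constant $K$ is chosen last. Taking it large makes $\lambda$ and $b/\lambda^6$ as large as needed.

**A localized phase.** Let $\nu=\lfloor b/2\rfloor$, and let $\sigma$ be the power of two in $(b/(4\lambda),\,b/(2\lambda)]$. Define

$$
\kappa_a(z)=\frac1{2a+1}\sum_{|k|\le a}e^{\mathrm ikz},\qquad h=\prod_a\kappa_a^{\sigma/a},\qquad g(z)=\frac{h(z)\cos\nu z}{2b},
$$

where $a$ runs over the powers of two in $[1,b/\lambda^2]$. There are at most $\lambda$ such values, and each divides $\sigma$. Thus $g$ is a cosine polynomial of degree at most $\nu+\sigma\lambda\le b$. Its coefficients are nonnegative and sum to $1/(2b)$.

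**Lemma 2.** *Write $z=x+\mathrm iy$.*

*(a) If $18\lambda^2/b\le|x|\le\pi$ and $|y|\le|x|/(72\lambda)$, then $|g(z)|\le1$.*

*(b) If $|y|\le10\lambda/b$, then $|g(z)|\le e^{\nu|y|}/b$.*

*(c) If $1\le|w|\le nb$, then $g(z)=w$ has a solution with $|z|\le10\lambda/b$ and $0\le y\le(\log(4b|w|)+1)/\nu$.*

*Proof.* (a) We always have $|\kappa_a(z)|\le e^{a|y|}$. One of the values of $a$ satisfies $9\le a|x|<18$. For that value, since $|y|\le1$ and $|\sin(z/2)|\ge|x|/\pi$,

$$
|\kappa_a(z)|=\frac{|\sin((a+\frac12)z)|}{(2a+1)|\sin(z/2)|}\le\frac{\pi\sqrt e}{2a|x|}\,e^{a|y|}\le e^{a|y|-1}.
$$

Hence $|g(z)|\le e^{b|y|-\sigma/a}$, and $\sigma/a\ge b|x|/(72\lambda)$.

(b) For $|z|\le10\lambda/b$, we have $|\kappa_a(z)-1|\le\cosh(a|z|)-1\le a^2|z|^2$. Since $\sigma\sum_aa\le b^2/\lambda^3$,

$$
|h(z)-1|\le e^{100/\lambda}-1\le1/10.\tag{8}
$$

Positivity of the coefficients gives $|g(x+\mathrm iy)|\le g(\mathrm iy)$. Applying (8) at $\mathrm iy$ proves (b).

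(c) Put $z_w=(\mathrm i/\nu)\operatorname{Log}(4bw)$. Since $3\le\log(4b|w|)\le2\lambda$, the disc $|z-z_w|\le1/\nu$ lies in the region where $|z|\le10\lambda/b$ and $y\ge2/\nu$. On this disc, (8) gives

$$
4b\,g(z)=e^{-\mathrm i\nu z}h(z)(1+e^{2\mathrm i\nu z})=e^{-\mathrm i\nu z+\theta(z)},
$$

with $\theta$ holomorphic and $|\theta|<1$. By Rouché's theorem, $-\mathrm i\nu(z-z_w)+\theta(z)$ vanishes somewhere in the disc. At that point $g=w$. ∎

**A space of signals.** Let $K_0\ge1$ be an absolute constant, fixed below. Set

$$
\Delta=1000\lambda^2/b,\qquad S=\lceil K_0\lambda^4\rceil,\qquad r=2S\Delta,\qquad p=\lceil20\Delta M\rceil,
$$

$$
D=\min\{p,b\},\qquad q=\lceil p/D\rceil,\qquad T=\lceil10^4p\lambda^2\rceil.
$$

The hypotheses on $M$ give $p\le3\cdot10^4\,nb/(K\lambda^4)$. For $K$ large compared with $K_0$, we therefore have

$$
p\le qD\le2p,\qquad4Sq\le n,\qquad80p\lambda\le nb,\qquad r\le1,\qquad Mr\le Sp/10.\tag{9}
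$$

Let $A=(A_{s,j})$ be a tuple of complex trigonometric polynomials of degree at most $D$. Define

$$
F_A(z)=\sum_{s=1}^S\sum_{j=1}^qA_{s,j}(z)\exp\Big(\frac{\mathrm ij}q\,g(z-s\Delta)\Big).
$$

Call $A$ *normalized* if $\max_{s,j}\|A_{s,j}\|_\infty=1$. The next lemma limits the cancellation in $F_A$. Its exponent $T$ does not grow with $S$, although the dimension of the space does.

**Lemma 3.** *If $A$ is normalized, then $\|F_A\|_\infty\ge e^{-T}$.*

*Proof.* Put $J=20D\lambda$ and $G=2qJ$, so that $G\le80p\lambda\le nb$. Let

$$
y_1=\frac{\log(4bG)+1}\nu,\qquad y_2=y_1+\frac1\nu.
$$

Then $\nu y_1\le3\lambda$ and $y_2\le10\lambda/b$. Lemma 2(b) gives $H_g(y_2)\le30G$, and Cauchy's estimate gives $H_{g'}(y_1)\le30G\nu$.

Fix $s$ such that some $A_{s,j}$ has norm $1$. By Cauchy's coefficient formula, there is $\zeta=e^{J+\mathrm i\vartheta}$, with $0\le\vartheta<2\pi$, such that

$$
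Q=\sum_{j=1}^q\zeta^jA_{s,j}\qquad\text{satisfies}\qquad\|Q\|_\infty\ge e^J.
$$

For $k=0,\dots,2D$, put $w_k=q(\vartheta+2\pi k-\mathrm iJ)$. Then $e^{\mathrm iw_k/q}=\zeta$ and $1\le|w_k|\le G$. Lemma 2(c) provides points $z_k$ with $g(z_k)=w_k$, $|z_k|\le10\lambda/b$ and $0\le\operatorname{Im}z_k\le y_1$. For $k\ne k'$,

$$
|z_k-z_{k'}|\ge\frac{2\pi q}{30G\nu}\ge b^{-3}.
$$

Let $\xi_k=s\Delta+z_k$. The numbers $e^{\mathrm i\xi_k}$ lie in the closed unit disc and are at least $b^{-3}/2$ apart. Apply Lagrange interpolation to $e^{\mathrm iDz}Q(z)$, a polynomial of degree at most $2D$ in $e^{\mathrm iz}$. We obtain

$$
e^J\le(2D+1)(4b^3)^{2D}\max_k|Q(\xi_k)|\le e^{10D\lambda}\max_k|Q(\xi_k)|.
$$

At $\xi_k$, the terms of $F_A$ with index $s$ sum to exactly $Q(\xi_k)$. For $s'\ne s$, the real part of $\xi_k-s'\Delta$ has magnitude between $990\lambda^2/b$ and $\pi$, so Lemma 2(a) applies. The remaining terms thus have total magnitude at most $ne^{D+1}$. Consequently,

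$$
H_{F_A}(y_1)\ge e^{10D\lambda}-ne^{D+1}\ge1.
$$

On the other hand, $H_{F_A}(y_2)\le ne^{D+30G}\le e^{31G}$. By (3),

$$
\log H_{F_A}(0)\ge-31G\,\frac{y_1}{y_2-y_1}\ge-31\cdot80p\lambda\cdot3\lambda\ge-T.\qquad∎
$$

**Linear conditions.** For real $x$ with $r\le|x|\le\pi$, let $\mathcal D_x$ be the disc of radius $|x|/(1000\lambda)$ about $x$. If $z\in\mathcal D_x$, the distance on the circle from $\operatorname{Re}z$ to each $s\Delta$ is at least $|x|/3$. Lemma 2(a) then shows that, for normalized $A$,

$$
|F_A|\le ne^{D+1}\le e^T\quad\text{on }\mathcal D_x.\tag{10}
$$

Take as centers the points $\pm r(1+1/(3000\lambda))^k$, $k\ge0$, that lie in $[-\pi,\pi]$. Their discs, shrunk by a factor $e$, cover $\{r\le|x|\le\pi\}$. Since $r\ge1/b$, there are $O(\lambda^2)$ centers, with a constant independent of $K_0$. Impose the following homogeneous linear conditions on $A$:

1. $F_A$ vanishes to order $4T$ at every center.
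2. $F_A$ vanishes at every point of $X_M$ in $[-r,r]$.
3. $\int_{-r}^rF_A(x)x^k\,dx=0$ for $0\le k<Sp$.

The first group has $O(p\lambda^4)$ conditions. Fix $K_0$ so that this number is at most $Sp/2$. In particular, $Sp\ge4T$. The second group has at most $Mr/\pi+1\le Sp/2$ conditions. The total is at most $2Sp$, while the tuples form a space of dimension $Sq(2D+1)>2Sp$. Hence a normalized solution $A$ exists. Write $F=F_A$.

By (10) and the Schwarz lemma, $|F(x)|\le e^{-3T}$ for $r\le|x|\le\pi$. By the second group of conditions, the same bound holds on all of $X_M$.

For $|k|\le M$, the Taylor polynomial of $e^{-\mathrm ikx}$ of degree $Sp-1$ has error at most

$$
\frac{(Mr)^{Sp}}{(Sp)!}\le(e/10)^{Sp}\le e^{-4T}\quad\text{on }[-r,r].
$$

Since $|F|\le n\le e^T$ on $\mathbb R$, the third group gives $|\hat F(k)|\le2e^{-3T}$ for $|k|\le M$. Multiply $A$ by a unimodular constant so that $\|\operatorname{Re}F\|_\infty=\|F\|_\infty$. By Lemma 3, this norm is at least $e^{-T}$.

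**Realization by a network.** On the real line, $\operatorname{Re}F$ is a sum of $2Sq$ terms $\alpha\cos\psi$. Here $\alpha$ is a real trigonometric polynomial of degree at most $D$ with $\|\alpha\|_\infty\le1$, and $\psi=\frac jq\,g(x-s\Delta)$ up to an additive constant. With $\epsilon=e^{-2T}$, replace each term by

$$
\frac{\sin(\psi+\epsilon\alpha)-\sin(\psi-\epsilon\alpha)}{2\epsilon}=\frac{\sin(\epsilon\alpha)}\epsilon\cos\psi.
$$

The total error is at most $n\epsilon^2\le e^{-3T}$.

The result is a network $f_0$ with input neurons $\sin kx$ and $\sin(kx+\pi/2)$, for $1\le k\le b$. It has $4Sq\le n$ hidden neurons, with constant terms absorbed into the biases. Each hidden row has $1$-norm at most $\sqrt2/(2b)+4D\epsilon\le1/b$.

We have $\|f_0\|_\infty\ge e^{-T}/2$. The values of $f_0$ on $X_M$, and its Fourier coefficients with $|k|\le M$, have magnitude at most $3e^{-3T}$. For $f=f_0/\|f_0\|_\infty$, these quantities are at most $6e^{-2T}\le e^{-\lambda^4M/b}$. Finally, $P\le\log(ne^{3T})\le4T\le K\lambda^4M/b$. ∎

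### A.3. Proof of Theorem 4

Suppose that the permanent has constant-free circuits of polynomial size. We use three published results.

- **Bürgisser [17].** Under this assumption, every language in the counting hierarchy has Boolean circuits of polynomial size. Integer sequences definable in that hierarchy are closed under iterated products and integer division. Thus the $r$th bit $\chi(j,r)$ of $\binom{2^k}j$, with $j$ and $r$ given in binary, has Boolean circuits of size $k^{O(1)}$.
- **Valiant's criterion and completeness theorem [18, Ch. 2].** A multilinear family whose $0/1$ coefficients have polynomial-size Boolean circuits is in VNP. Over $\mathbb R$, every VNP family is a projection of permanents of polynomial size.
- **Depth reduction [19].** A polynomial with $O(k)$ variables, degree $O(k)$ and circuit size $k^{O(1)}$ is a sum of $2^{O(\sqrt k\log k)}$ products. Each product has $O(\sqrt k)$ factors, and each factor has $2^{O(\sqrt k\log k)}$ monomials.

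Let $\mu=2^k$ with $k\ge2$. Writing $j_l$ and $r_l$ for binary digits, define

$$
G_k(Y,Z)=\sum_{0\le j,r\le\mu}\chi(j,r)\prod_{l=0}^kY_l^{j_l}Z_l^{r_l}.
$$

By the first two results, $G_k$ has real arithmetic circuits of size $k^{O(1)}$. Substituting $Y_l=(-y)^{2^l}$ and $Z_l=2^{2^l}$ turns it into $(1-y)^\mu$. By the third result, $(1-y)^\mu$ is a sum of $2^{O(\sqrt k\log k)}$ products of $O(\sqrt k)$ polynomials in $y$, each with $2^{O(\sqrt k\log k)}$ monomials.

Put $y=e^{\mathrm i\epsilon t}$, with $\epsilon>0$ so small that all frequencies in the factors lie in $[-1,1]$. Split each factor into its real and imaginary parts. Then $\operatorname{Re}\big[(1-e^{\mathrm i\epsilon t})^\mu\big]$ is a linear combination of $2^{O(\sqrt k\log k)}$ products $v_1\cdots v_h$. Here $h=O(\sqrt k)$, and each $v_l$ is a real linear combination of input neurons. We have

$$
v_1\cdots v_h=\lim_{\delta\to0}\delta^{-h}\prod_{l=1}^h\sin(\delta v_l).
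$$

By the product-to-sum formulas, the last product is a linear combination of $2^h$ neurons $\sin(\delta\sum_l\pm v_l+\text{const})$. For small $\delta$, their rows have $1$-norm at most $1$. Moreover, $\epsilon^{-\mu}\operatorname{Re}\big[(1-e^{\mathrm i\epsilon t})^\mu\big]\to t^\mu$ as $\epsilon\to0$. Both limits hold in $C^1[-1,1]$.

Hence $t^\mu$ is a $C^1$ limit of networks in class 2 with $n=2^{O(\sqrt k\log k)}$. Substituting $t=\sin x$ shows that $\sin^\mu x$ is a $C^1$ limit of networks in class 1 with the same $n$.

The assumed inequality passes to these limits. The ratio $\|f'\|_\infty/\|f\|_\infty$ equals $\mu$ for $t^\mu$, and is at least $\sqrt{\mu/e}$ for $\sin^\mu x$. In either case we get $2^{k/2}\le2^{O(a\sqrt k\log k)}$, which is false for large $k$. ∎
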